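# Maximizing an Approximately Submodular Increasing Function over a Matroid with Square-Root Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for approximately submodular functions usually pay for the violation of submodularity once per element. We show that for maximization, a square root is enough. Let $f$ be a nonnegative, increasing function on $n$ elements, and let $\mathcal E[f]$ be its global submodularity distance in the sense of Ajayi, Lee and Schaefer. We give a randomized polynomial-time oracle algorithm that, for any matroid, returns a base of expected value at least $(1-1/e+c/\sqrt n)\,\mathrm{OPT}-C\sqrt n\,\mathcal E[f]$, where $c,C>0$ are absolute constants. With polynomially many value queries, the coefficient of $\mathcal E[f]$ cannot be $o(\sqrt{n/\log n})$. If $\mathcal E[f]$ is replaced by the customary marginal violation, the coefficient must be linear in $n$. As a consequence, an increasing, nonnegative submodular function can be maximized over a matroid with ratio $1-1/e-o(1)$ under adversarial relative oracle error $o(n^{-1/2})$. This matches the exponent in the impossibility result of Horel and Singer.

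***Keywords:*** Approximate submodularity, matroids, multilinear extension, valid inequalities

## 1 Introduction

Maximizing an increasing submodular function over a matroid is a basic problem of discrete optimization. It includes models of facility location, sensor placement and welfare allocation. A fraction $1-1/e$ of the optimal value $\mathrm{OPT}$ can be obtained in polynomial time [5], and no larger constant is possible with polynomially many value queries [16]. Objectives that are estimated or rounded are submodular only approximately. In this paper, we determine how much of the guarantee survives, up to logarithmic factors.

Ajayi, Lee and Schaefer [2] study two additive measures of non-submodularity. The *marginal violation* $D[f]$ concerns the addition of one element, and the *global submodularity distance* $\mathcal E[f]$ concerns arbitrary pairs of sets. They show that several operations preserve a bound on $\mathcal E[f]$. Their results on extensions and valid inequalities use $D[f]$ and lose up to $nD[f]$ on a ground set of size $n$. This raises the question of whether the global metric supports stronger optimization guarantees. We show that it does.

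Earlier bounds for maximization are also linear. Under a cardinality bound $k$, the greedy algorithm obtains $(1-1/e)\mathrm{OPT}-kD[f]$ (Krause and Cevher 2010 [15]). One could instead replace $f$ by a nearby submodular function. However, the replacement of Chierichetti, Dasgupta and Kumar (2020) [7] changes values by $O(n^2)\mathcal E[f]$, and they show that a change of $\Omega(\sqrt n)\mathcal E[f]$ can be necessary.

Horel and Singer (2016) [14] consider a submodular function observed with adversarial relative error. They show that the greedy algorithm tolerates error $O(1/k)$. They also show that error $n^{-1/2+\beta}$, for any fixed $\beta>0$, rules out a constant ratio with polynomially many queries. For large $k$, these bounds are polynomially far apart. Random noise, which can be averaged away, is treated in [3, 12].

The contributions are the following. All upper bounds on the loss are for nonnegative, increasing functions.

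- In Section 3, we prove that the multilinear extension is approximately concave in nonnegative directions. This yields valid inequalities for the hypograph of $f$ whose error is the square root of a sum over elements.
- In Section 4, we obtain expected value $(1-1/e+c/\sqrt n)\mathrm{OPT}-C\sqrt n\,\mathcal E[f]$ over any matroid in randomized polynomial time. The algorithm need not know $\mathcal E[f]$, and it tolerates oracle errors. It follows that the exponent $1/2$ of Horel and Singer is the correct one.
- In Section 5, we show that both correction terms are optimal up to a logarithmic factor for algorithms with polynomially many queries. We also show that no such result holds for $D[f]$.

Several ingredients come from the submodular setting. We follow the value of a randomly thinned base, as do Filmus and Ward [10] and Ganz-Rozenman et al. [11]. We choose directions with a non-oblivious potential, as in [10, 19], and we use swap rounding [6]. Our logarithmic barrier plays the role of inverse-gap exploration in bandit problems [1]. The gain over $1-1/e$ combines partial enumeration with a density effect observed by Feldman, Naor and Schwartz [9]. The main new steps are the inequality of Section 3 and the analysis of block exchanges in Section 4.1, which pays $O(\mathcal E[f])$ per block.

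## 2 Metrics and Oracles

Let $\Omega$ have $n$ elements, and let $x(S)$ be the characteristic vector of $S\subseteq\Omega$.

**Definition 1** ([2])**.** For $f:2^\Omega\to\mathbb R$, let
$$\mathcal E[f]=\max_{A,B\subseteq\Omega}\ f(A\cup B)+f(A\cap B)-f(A)-f(B),$$
$$D[f]=\max_{S\subseteq T\subseteq\Omega,\ i\in\Omega}\ f(T\cup\{i\})-f(T)-f(S\cup\{i\})+f(S).$$

We have $\mathcal E[f]\ge0$, with equality exactly when $f$ is submodular. For increasing functions, $D[f]\le\mathcal E[f]$. Taking $A=S\cup U$ and $B=T$ gives the form that we use most:
$$f(T\cup U)-f(T)\le f(S\cup U)-f(S)+\mathcal E[f]\qquad(S\subseteq T,\ U\cap T=\emptyset).\tag{1}$$

A matroid $\mathcal M$ on $\Omega$ is given by an independence oracle. We write $P$ for the convex hull of the characteristic vectors of its bases, $O$ for a base that maximizes $f$, and $\mathrm{OPT}=f(O)$.

An *oracle with error $\eta$* returns the values of a fixed function $\tilde f$ with $\|\tilde f-f\|_\infty\le\eta$. The function $\tilde f$ need not be increasing. Oracle calls, elementary operations on real numbers and uniform random draws have unit cost.

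## 3 The Multilinear Extension of Approximately Submodular Functions

For $y\in[0,1]^\Omega$, let $R(y)$ contain each $i$ independently with probability $y_i$. The *multilinear extension* of $f$ is $F(y)=\mathbb E f(R(y))$. We write $\tilde F$ for that of $\tilde f$. Finite differences of $F$ inherit (1) with no dependence on $n$.

**Lemma 1.** *Let $0\le y\le y'$ and $d\ge0$, with $y'+d\le\mathbf 1$. Then:*

1. *$F(y'+d)-F(y')\le F(y+d)-F(y)+\mathcal E[f]$.*
2. *$F(y+qd)-F(y)\ge q\,(F(y+d)-F(y))-\mathcal E[f]$ for all $q\in[0,1]$.*

An algorithm needs derivatives, because it optimizes a linear function over $P$. The following standard estimate limits the effect of a bounded perturbation on them.

**Lemma 2.** *Let $h$ be a set function with values in an interval of length $L$, and let $H$ be its multilinear extension. For $y\in(0,1)^\Omega$ and $v\in\mathbb R^\Omega$,*
$$|v^\top\nabla H(y)|\le\frac L2\Big(\sum_i\frac{v_i^2}{y_i(1-y_i)}\Big)^{1/2}.$$

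The function $f$ need not be a small perturbation of a submodular function. By (1), however, each increment $S\mapsto f(S\cup U)-f(S)$ is a small perturbation of a decreasing function. This is enough.

**Theorem 1.** *Let $f:2^\Omega\to\mathbb R$, let $y\le y'$ lie in $(0,1)^\Omega$, and let $v\ge0$. Then*
$$v^\top\nabla F(y')\le v^\top\nabla F(y)+\frac{\mathcal E[f]}2\Big(\sum_i v_i^2\Big(\frac1{y_i}+\frac1{1-y'_i}\Big)\Big)^{1/2}.$$

**Proposition 1.** *Let $f$ be increasing and $y\in(0,1)^\Omega$. For every $S\subseteq\Omega$,*
$$f(S)\le F(y)+\sum_{i\in S}(1-y_i)\,\partial_iF(y)+\mathcal E[f]\Big(\sum_{i\in S}\frac{1-y_i}{y_i}\Big)^{1/2}.\tag{2}$$
*Hence, for every $\mu>0$, the linear inequality*
$$z\le F(y)+\frac{\mathcal E[f]^2}{4\mu}+\sum_{i\in\Omega}(1-y_i)\Big(\partial_iF(y)+\frac\mu{y_i}\Big)x_i$$
*is valid for $\operatorname{conv}\{(x(S),z): S\subseteq\Omega,\ z\le f(S)\}$.*

When $f$ is submodular, (2) is an average of inequalities of Nemhauser and Wolsey (1981) [17]. Adapting their argument one element at a time gives an error proportional to $|S|D[f]$. At $y=\frac12\mathbf 1$, the error in (2) is $\sqrt{|S|}\,\mathcal E[f]$. The extra coefficient $\mu/y_i$ is the derivative of a logarithmic barrier, which suggests how to use the inequality.

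## 4 Maximization over Matroids

We now state the main result.

**Theorem 2.** *There are absolute constants $c,C>0$ and a randomized polynomial-time algorithm with the following property. Given a matroid on $n$ elements and an oracle with error $\eta$ for a nonnegative, increasing function $f$, it returns a base $S$ with*
$$\mathbb E f(S)\ge\Big(1-\frac1e+\frac c{\sqrt n}\Big)\mathrm{OPT}-C\sqrt n\,\big(\mathcal E[f]+\eta\big).$$
*The algorithm is not given $\mathcal E[f]$, $\eta$ or $\mathrm{OPT}$.*

**Corollary 1.** *Let $f$ be nonnegative, increasing and submodular. Suppose that the oracle satisfies $|\tilde f(S)-f(S)|\le\epsilon f(S)$ for all $S$. For any matroid, a randomized polynomial-time algorithm returns a base $S$ with*
$$\mathbb Ef(S)\ge\Big(1-\frac1e+\frac c{\sqrt n}-(2C+2)\sqrt n\,\epsilon\Big)\mathrm{OPT}.$$

Our value of $C$ is very large and our value of $c$ is very small. We have not tried to optimize them.

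Lossless rounding of $F$ is not available here (Example 2), so the algorithm alternates between fractional steps and rounding. It keeps a base $A$ and follows $F(a\,x(A))$ as the scale $a$ grows from nearly $0$ to nearly $1$.

In Sections 4.1–4.3, $f$ is nonnegative and increasing, and $\mathcal M$ has no loops and at most $n$ elements. We put $\varepsilon=\mathcal E[f]+\eta$.

### 4.1 Block Exchanges

The first tool exchanges many elements at once. It is a sampling version of a theorem of Donald and Tobey (1991) [8].

**Lemma 3.** *Given bases $A,B$ and $p\in[0,1]$, one can sample $X\subseteq A\setminus B$ and $Y\subseteq B\setminus A$ in polynomial time so that $(A\setminus X)\cup Y$ is always a base, $X$ is distributed as $R(p\,x(A\setminus B))$, and $Y$ is distributed as $R(p\,x(B\setminus A))$.*

The sets $X$ and $Y$ are correlated. One use of Lemma 1 separates them, but it measures the gain from $Y$ at a slightly larger scale. We therefore follow an interval of scales, so that the gain at one scale pays for the loss at the next.

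**Definition 2.** For an interval $I\subset(0,1]$ bounded away from $0$, let $\nu_I$ be the probability measure on $I$ with density proportional to $a^{-3}$. The *potential* of a base $A$ is
$$\Phi_I(A)=\int_I e^{a-1}\big(\mathrm{OPT}-F(a\,x(A))\big)\,d\nu_I(a).$$
A *window* is an interval $I=[\alpha,\lambda\alpha]$ with $\alpha>0$, $1<\lambda\le2$ and $\lambda^2\alpha\le1$. Its length is $\gamma=(\lambda-1)\alpha$, which is at most $1/4$.

If $a$ has law $\nu_I$, then $\lambda a$ has law $\nu_{\lambda I}$. Given a window and an integer $\ell\ge1$, put $q=\lambda^{-1/\ell}$ and, for $a\in I$,
$$\delta(a)=\begin{cases}(\lambda-1)a,& a\ge\alpha/q,\\ 0,& a<\alpha/q.\end{cases}$$
Note that $\delta(a)\le2\gamma$ and $a+\delta(a)\le1$.

To *merge* a point $v\in P$ into a base $A$, draw bases $B_1,\dots,B_\ell$ independently from $v$ by swap rounding. Set $A_0=A$. For $t=1,\dots,\ell$, obtain $A_t$ by applying Lemma 3 to $A_{t-1}$ and $B_t$ with $p=1-q$.

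**Proposition 2.** *The merged base satisfies*
$$\mathbb E\int_I e^{\lambda a-1}F\big(\lambda a\,x(A_\ell)\big)\,d\nu_I\ \ge\ \int_I e^{\lambda a-1}F\big(a\,x(A)+\delta(a)v\big)\,d\nu_I-\Big(3\ell+\frac{\gamma n}\ell\Big)\mathcal E[f].$$

### 4.2 Choosing a Direction

Let $\mu>0$ and $\xi\in[0,1]$. For $a\in I$ and $0\le\tau\le(\lambda-1)a$, define
$$\rho_a(\tau)=\exp\big(a+\tau-1+\xi(\alpha\tau/a)^2\big).$$
We choose $v$ to be nearly stationary for
$$\Psi(v)=\int_I\int_0^{\delta(a)}\rho_a(\tau)\,\frac{\tilde F(a\,x(A)+\tau v)-\tilde F(a\,x(A))}{\tau}\,d\tau\,d\nu_I(a)+\mu\sum_{i\in\Omega}\ln v_i .$$
The barrier pays for the square root in (2). The parameter $\xi$ produces the gain over $1-1/e$.

**Lemma 4.** *Given $\Lambda\ge1$, a randomized procedure runs in time polynomial in $n$ and $\Lambda$ and returns a strictly positive $v\in P$ as a convex combination of bases. If $\|\tilde f\|_\infty\le\Lambda\mu$, then $\mathbb E\,(x(O)-v)^\top\nabla\Psi(v)\le\mu$.*

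Fix a constant $K\ge2$ and a parameter $\theta>0$. A *phase* on a window of length $\gamma\ge1/(6Kn)$ sets
$$\ell=\lceil K\sqrt{\gamma n}\,\rceil,\qquad\mu=\theta\sqrt{\gamma/n},\qquad\Lambda=10K^2n^3.$$
It computes $v$ by Lemma 4 and merges $v$ into the current base. The analysis uses the conditions
$$\theta\ge K\varepsilon+\frac{\mathrm{OPT}}{Kn},\qquad\|\tilde f\|_\infty\le4Kn^2\theta,\qquad\xi^2\Big(\max_{i\in O}f(\{i\})+\mathcal E[f]\Big)\le\frac\theta{\sqrt n}.\tag{3}$$

**Proposition 3.** *If (3) holds, a phase on $I$ turns a base $A$ into a random base $A'$ with*
$$e^{\xi\gamma^2}\,\mathbb E\,\Phi_{\lambda I}(A')\le\Phi_I(A)+150\,\theta\sqrt{\gamma n}.$$

### 4.3 The Algorithm

The windows first double in length and then shrink towards $1$. Thus the errors in Proposition 3 form two geometric series.

**Algorithm 1** (parameters $\theta$ and $\xi$)**.** Let $J=\lceil\log_2(Kn)\rceil$, and start from any base.

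1. For $j=J,J-1,\dots,1$, run a phase on $[2^{-j-1},2^{-j}]$.
2. For $j=1,\dots,J$, let $\lambda_j=2^{2^{-j}}$. With probability $\lambda_j^2/(\lambda_j^2+1)$, run a phase on $[\lambda_j^{-2},\lambda_j^{-1}]$. Otherwise, keep the current base.

The given $\xi$ is used in the phase on $[1/4,1/2]$. All other phases use $0$ in its place.

**Proposition 4.** *If (3) holds, Algorithm 1 returns a base $A$ with*
$$\mathbb Ef(A)\ge\big(1-e^{-1-\xi/16}\big)\mathrm{OPT}-640\,\theta\sqrt n.$$

Theorem 2 follows by trying $O(\log n)$ values of $\theta$. If every element of $O$ has small value, (3) allows $\xi$ of order $n^{-1/2}$. Otherwise, guessing one valuable element gives at least the same gain.

### 4.4 Illustrative Examples

Two examples show why the usual tools do not suffice.

**Example 1.** Let $n$ be a multiple of $4$, let $|T|=n/2$, and impose $|S|\le n/2$. Define
$$f(S)=\lfloor|S\cap T|/2\rfloor+|S\setminus T|/n.$$
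Then $\mathcal E[f]=D[f]=1$ and $\mathrm{OPT}\ge n/4$. The greedy algorithm never selects an element of $T$ and obtains the value $1/2$. Theorem 2 gives ratio $1-1/e-O(n^{-1/2})$.

For other functions, $\mathcal E[f]$ can be much larger than $D[f]$. The greedy bound may then be the stronger one.

**Example 2.** Split $\Omega$ into $n/2$ pairs, and let the bases contain one element of each pair. Let $\pi(S)$ count the pairs contained in $S$, and define
$$f(S)=2\pi(S)-\binom{|S|}2+n|S|.$$
This function is increasing. If $|A\setminus B|=s$ and $|B\setminus A|=t$, the violation at $(A,B)$ is at most $2\min\{s,t\}-st\le1$. Yet $F(\frac12\mathbf 1)-f(B)=n/8$ for every base $B$. Thus every rounding of the point $\frac12\mathbf 1\in P$ loses $\Omega(n)\mathcal E[f]$.

## 5 Lower Bounds

The following results hold for a cardinality constraint and an exact oracle. Their proofs hide a random optimal set, as in [14, 16].

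**Proposition 5.** *Fix $d\ge1$, and let $n$ be sufficiently large. Consider any randomized algorithm that makes at most $n^d$ value queries and returns a set $S$ with $|S|\le\lfloor n/4\rfloor$. In each of the following classes, there is a nonnegative, increasing $f$ with $\mathbb Ef(S)\le(1-1/e)\mathrm{OPT}-n/12$:*

1. *the functions with $\mathcal E[f]\le2\sqrt{(d+2)n\ln n}$;*
2. *the functions with $D[f]\le1$.*

At ratio $1-1/e$, the coefficient of $\mathcal E[f]$ must therefore be $\Omega(\sqrt{n/\log n})$, and that of $D[f]$ must be $\Omega(n)$. The next result shows that the loss is also present at smaller error levels.

**Theorem 3.** *Fix $d\ge1$ and $\kappa\in(0,1/2]$. There is a constant $C_1\ge1$ such that the following holds for all sufficiently large $n$ and all $t\in[0,1-\kappa]$. For any randomized algorithm that makes at most $n^d$ value queries and returns a set $S$ with $|S|\le\lfloor\sqrt n\rfloor$, there is a nonnegative, increasing $f$ with $\mathrm{OPT}>0$,*
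$$\mathcal E[f]\le C_1t\,\frac{\ln n}{\sqrt n}\,\mathrm{OPT}\qquad\text{and}\qquad\mathbb Ef(S)\le\Big(1-e^{-(1-t)}+C_1\frac{\ln n}{\sqrt n}\Big)\mathrm{OPT}.$$

Consider nonnegative, increasing functions with $\mathcal E[f]\le\epsilon\,\mathrm{OPT}$, where $0\le\epsilon\le n^{-1/2}$. Theorem 2 achieves the ratio on the left below. Since $1-e^{-(1-t)}\le1-1/e-t/e$, Theorem 3 limits every polynomial-query algorithm to the ratio on the right:
$$1-\frac1e+\frac c{\sqrt n}-C\sqrt n\,\epsilon,\qquad\qquad 1-\frac1e+O\Big(\frac{\log n}{\sqrt n}\Big)-\Omega\Big(\frac{\sqrt n\,\epsilon}{\log n}\Big).$$
Taking $t=1-\kappa$ with $\kappa$ small shows that no positive constant ratio is possible when $\epsilon\sqrt n/\log n\to\infty$.

## 6 Conclusion

For maximizing a nonnegative, increasing function over a matroid, the global submodularity distance and the marginal violation behave differently. With polynomially many queries, the worst-case loss below $(1-1/e)\mathrm{OPT}$ is about $\sqrt n$ times the first, but at least a constant times $n$ times the second. A factor $\sqrt{\log n}$ remains between Theorem 2 and Proposition 5. Closing this gap and finding a version with practical constants are left open.

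## A Omitted Proofs

We write $\mathcal E=\mathcal E[f]$. By (1), $\partial_i\partial_jF\le\mathcal E$ for $i\ne j$. If $f$ is nonnegative and increasing, then also $0\le\partial_iF\le f(\{i\})+\mathcal E$. We use two published facts about matroids.

**Lemma A.1** (Brualdi 1969 [4])**.** *For bases $A$ and $B$, there is a bijection $\pi:A\setminus B\to B\setminus A$ such that $(A\setminus\{i\})\cup\{\pi(i)\}$ is a base for every $i\in A\setminus B$.*

Such a bijection can be found by bipartite matching.

**Lemma A.2** (swap rounding; Chekuri, Vondrák and Zenklusen 2010 [6])**.** *Given $v\in P$ as a convex combination of bases, one can sample in polynomial time a martingale in $P$, of bounded length, that starts at $v$ and ends at the characteristic vector of a base. Each step changes at most two coordinates and preserves their sum.*

### Proof of Lemma 1

For part 1, let $u_i$ be independent and uniform on $[0,1]$. Apply (1) to
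$$S=\{i:u_i<y_i\},\qquad T=\{i:u_i<y_i'\},\qquad U=\{i:u_i>1-d_i\},$$
and take expectations.

For part 2, let $g(t)=F(y+td)-F(y)-t(F(y+d)-F(y))$, so that $g(0)=g(1)=0$. Let $t$ minimize $g$ on $[0,1]$, and put $s=\min\{t,1-t\}$. Part 1 gives
$$2g(t)\ge g(t-s)+g(t+s)-\mathcal E\ge g(t)-\mathcal E,$$
because one of $t\pm s$ is an endpoint. Hence $g\ge-\mathcal E$ on $[0,1]$. ∎

### Proof of Lemma 2

Let $R=R(y)$ and
$$Z=\sum_iv_i\,\frac{x(R)_i-y_i}{y_i(1-y_i)}.$$
Differentiating the product measure gives $v^\top\nabla H(y)=\mathbb E[h(R)Z]$. The variable $Z$ has mean zero and variance $\sum_iv_i^2/(y_i(1-y_i))$. Subtract the midpoint of the interval from $h$, and apply the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 1

Put $d=y'-y$. For $U\subseteq\Omega$, define $g_U(S)=f(S\cup U)-f(S)$ on the subsets of $\Omega\setminus U$. Let $G_U$ be its multilinear extension. For a vector $z$, write $\hat z_i=z_i/(1-d_i)$. Note that $0<\hat y_i<1$.

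Let $z$ be near $y$. Draw $U=R(d)$, and then put each $i\notin U$ into $S$ independently with probability $\hat z_i$. Then $S$ is distributed as $R(z)$, and $S\cup U$ as $R(z+d)$. Hence $F(z+d)-F(z)=\mathbb E_UG_U(\hat z)$. Differentiating at $z=y$ gives
$$v^\top\big(\nabla F(y')-\nabla F(y)\big)=\mathbb E_U\sum_{i\notin U}\hat v_i\,\partial_iG_U(\hat y).\tag{4}$$

Define $g_U^-(T)=\min_{S\subseteq T}g_U(S)$. This function is nonincreasing, so its multilinear extension has a nonpositive derivative in the direction $\hat v\ge0$. By (1), $0\le g_U-g_U^-\le\mathcal E$. Applying Lemma 2 to $g_U-g_U^-$ gives
$$\sum_{i\notin U}\hat v_i\,\partial_iG_U(\hat y)\le\frac{\mathcal E}2\Big(\sum_{i\notin U}\frac{\hat v_i^2}{\hat y_i(1-\hat y_i)}\Big)^{1/2}=\frac{\mathcal E}2\Big(\sum_{i\notin U}\frac{v_i^2}{y_i(1-y_i')}\Big)^{1/2}.$$
Finally, $\Pr[i\notin U]=y_i+(1-y_i')$. The theorem follows from (4) and the concavity of the square root. ∎

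### Proof of Proposition 1

Let $v_i=1-y_i$ for $i\in S$, and $v_i=0$ otherwise. For $0\le t<1$, $y'=y+tv$ and $i\in S$, we have $1-y_i'=(1-t)(1-y_i)$. Therefore
$$v_i^2\Big(\frac1{y_i}+\frac1{1-y_i'}\Big)\le\frac1{1-t}\cdot\frac{1-y_i}{y_i}.$$
Integrate Theorem 1 over $t$, using $\int_0^1\frac12(1-t)^{-1/2}dt=1$. This bounds $F(y+v)$ by the right side of (2). Since $R(y+v)\supseteq S$ and $f$ is increasing, $F(y+v)\ge f(S)$. The linear inequality follows from $\mathcal E\sqrt s\le\mu s+\mathcal E^2/(4\mu)$. ∎

### Proof of Lemma 3

Let $d=|A\setminus B|$. Start from $A'=A$ and repeat the following step $d$ times. Find a bijection $\pi$ for $A'$ and $B$ by Lemma A.1, choose $i\in A'\setminus B$ uniformly, and replace $i$ by $\pi(i)$.

Given the past, the leaving element is uniform among those elements of $A\setminus B$ that have not left. The entering element is uniform among those elements of $B\setminus A$ that have not entered. Thus each of the two sequences is a uniformly random ordering.

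Draw $N$ independently from the binomial distribution with parameters $d$ and $p$. Let $X$ and $Y$ consist of the first $N$ leaving and entering elements, respectively. ∎

### Proof of Proposition 2

Let $\chi(a)=1$ if $a\ge\alpha/q$, and $\chi(a)=0$ otherwise. For $0\le t\le\ell$, put
$$r_t=\sum_{s=t+1}^\ell pq^{-s}x(B_s),\qquad y_t(a)=a\big(q^{-t}x(A_t)+\chi(a)\,r_t\big).$$
Since $\sum_{s>t}pq^{-s}=\lambda-q^{-t}$, every coordinate of $y_t(a)$ is at most $\lambda a\le1$. Also, $y_\ell(a)=\lambda a\,x(A_\ell)$.

Let $\omega(a)$ be $e^{\lambda a-1}$ times the density of $\nu_I$. Then $\int_I\omega\le1$. The function $a^2\omega(a)$ is proportional to $e^{\lambda a}/a$, so it is nonincreasing on $I$.

*Step 1: drawing the bases.* Fix $z\ge0$ and $h\ge0$ with $z+h\mathbf 1\le\mathbf 1$. Follow $F(z+hV)$ as $V$ runs through the martingale of Lemma A.2. A step $\Delta=u(e_i-e_j)$ changes it by
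$$h\Delta^\top\nabla F-h^2u^2\,\partial_i\partial_jF\ \ge\ h\Delta^\top\nabla F-\tfrac12h^2\mathcal E\|\Delta\|_2^2.$$
The linear term has mean zero. The expected sum of $\|\Delta\|_2^2$ over all steps is $\sum_iv_i(1-v_i)\le n/4$. Hence the final base $B$ satisfies
$$\mathbb EF(z+h\,x(B))\ge F(z+hv)-h^2n\mathcal E/8.$$

When $\chi(a)=1$, apply this to $B_1,\dots,B_\ell$ in turn, with $h_s=apq^{-s}$. We have $h_s\le p\le(\ln\lambda)/\ell\le1/\ell$ and $\sum_sh_s=\delta(a)\le2\gamma$. Thus
$$\mathbb EF(y_0(a))\ge F\big(a\,x(A)+\delta(a)v\big)-\gamma n\mathcal E/\ell.\tag{5}$$
When $\chi(a)=0$, (5) is immediate.

*Step 2: one exchange at one scale.* Fix $t\ge1$, and condition on $B_1,\dots,B_\ell$ and $A_{t-1}$. Define
$$z(a)=a\big(q^{-t}x(A_{t-1})+\chi(a)r_t\big),$$
$$w(a)=z(a)-apq^{-t}x(A_{t-1}\setminus B_t),\qquad d(a)=apq^{-t}x(B_t\setminus A_{t-1}).$$
With $X,Y$ from Lemma 3, we have $y_t(a)=z(a)-aq^{-t}x(X)+aq^{-t}x(Y)$. Since $Y$ is disjoint from $A_{t-1}$, we have $z(a)+aq^{-t}x(Y)\le\mathbf 1$. Part 1 of Lemma 1 gives
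$$F(y_t(a))\ge F\big(z(a)-aq^{-t}x(X)\big)+F\big(z(a)+aq^{-t}x(Y)\big)-F(z(a))-\mathcal E.$$
Each of $X$ and $Y$ has a product distribution. By multilinearity,
$$\mathbb EF(y_t(a))\ge F(w(a))+G(a)-\mathcal E,\qquad G(a):=F(z(a)+d(a))-F(z(a))\ge0.$$

Let $L(a)=F(w(a)+d(a))-F(w(a))\ge0$. If $\chi(a)=1$, then $y_{t-1}(a)=w(a)+d(a)$. If $\chi(a)=0$, then $y_{t-1}(a)\le w(a)$. In both cases,
$$\mathbb EF(y_t(a))\ge F(y_{t-1}(a))-\chi(a)L(a)+G(a)-\mathcal E.\tag{6}$$

*Step 3: comparing neighboring scales.* Let $b\in[\alpha/q,\lambda\alpha]$. Then $d(qb)=q\,d(b)$ and
$$z(qb)\le b\big(q^{-(t-1)}x(A_{t-1})+r_t\big)\le w(b).$$
The two parts of Lemma 1 give
$$G(qb)\ge F\big(w(b)+q\,d(b)\big)-F(w(b))-\mathcal E\ge qL(b)-2\mathcal E.$$
Substitute $a=qb$, and use $G\ge0$ on the rest of $I$. We obtain
$$\int_I\omega G\ \ge\ \int_{\alpha/q}^{\lambda\alpha}q^2\omega(qb)L(b)\,db-2\mathcal E\ \ge\ \int_I\omega\chi L-2\mathcal E,$$
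where the last step uses that $a^2\omega(a)$ is nonincreasing.

By (6), each exchange therefore lowers the expectation of $\int_I\omega(a)F(y_t(a))\,da$ by at most $3\mathcal E$. Summing over $t$ and using (5) proves the proposition. ∎

### Proof of Lemma 4

We use the usual analysis of the stochastic Frank–Wolfe method (see [18]). Write $\Psi=\Psi_0+\mu\sum_i\ln v_i$, so that
$$\nabla\Psi_0(v)=\int_I\int_0^{\delta(a)}\rho_a(\tau)\,\nabla\tilde F\big(a\,x(A)+\tau v\big)\,d\tau\,d\nu_I(a).\tag{7}$$
The iteration and sample counts below depend only on $n$ and $\Lambda$. For the analysis, assume $\|\tilde f\|_\infty\le\Lambda\mu$. Since $\rho_a\le e^{\xi\gamma^2}\le2$ and $\delta(a)\le1/2$, we have $|\partial_i\Psi_0|\le2\Lambda\mu$ and $|\partial_i\partial_j\Psi_0|\le\Lambda\mu$.

Sampling $a$, a uniform $\tau\in[0,\delta(a)]$ and $R(a\,x(A)+\tau v)$ gives an unbiased estimate of (7). It uses $2n$ queries, and its entries are at most $2\Lambda\mu$ in absolute value. Averaging $\lceil(32n\Lambda)^2\rceil$ samples gives an estimate $g$ of $\nabla\Psi(v)$ with $\mathbb E\|g-\nabla\Psi(v)\|_1\le\mu/16$.

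For each element, choose a base containing it. Let $\bar v$ be the average of their characteristic vectors. Put
$$\zeta=\frac1{12n\Lambda},\qquad Q=(1-\zeta)P+\zeta\bar v,\qquad H=\frac{2n^3}{\zeta^2}.$$
On $Q$, all coordinates are at least $\zeta/n$. Hence $\Psi$ varies by at most $\mu H$ on $Q$, and $|u^\top\nabla^2\Psi\,u|\le\mu H$ there whenever $\|u\|_\infty\le1$.

Start from $\bar v$ and let $s=1/(16H)$. In each iteration, maximize $g^\top u$ over $u\in Q$ with the matroid greedy algorithm, and move from $v$ to $v+s(u-v)$. Let $\Gamma(v)=\max_{u\in Q}(u-v)^\top\nabla\Psi(v)$. The expected increase of $\Psi$ in one iteration is at least
$$s\big(\Gamma(v)-\mu/16\big)-s^2\mu H/2.$$
Run $\lceil128H^2\rceil$ iterations, and return the starting point $v$ of a uniformly random iteration. Summing the increases gives $\mathbb E\Gamma(v)\le\mu/8+\mu/16+\mu/32\le\mu/4$.

Finally, $(1-\zeta)x(O)+\zeta\bar v\in Q$ and $(\bar v-v)^\top\nabla\Psi(v)\ge-3n\Lambda\mu$. Therefore
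$$(1-\zeta)\,(x(O)-v)^\top\nabla\Psi(v)\le\Gamma(v)+\mu/4.$$
Taking expectations proves the lemma. ∎

### Proof of Proposition 3

By (3) and $\gamma\ge1/(6Kn)$, we have $\|\tilde f\|_\infty/\mu\le4Kn^3\sqrt{6K}\le\Lambda$. Thus Lemma 4 applies. For its output $v$, put
$$\sigma^2=\sum_{i\in O}\frac1{v_i},\qquad m=\max_{i\in O}f(\{i\})+\mathcal E.$$

*Step 1: a pointwise bound.* Fix $a\in I$ and $0<\tau<\delta=\delta(a)$, and let $y=a\,x(A)+\tau v$. Then $y_i\ge\tau v_i$ and $1-y_i\ge\delta-\tau$. Proposition 1 gives
$$W:=\sum_{i\in O}(1-y_i)\,\partial_iF(y)\ge\mathrm{OPT}-F(y)-\mathcal E\sigma/\sqrt\tau.$$

We have $\rho_a'(\tau)=(1+b)\rho_a(\tau)$, where $b=2\xi\tau\alpha^2/a^2\le2\xi\tau\le1$. By the arithmetic–geometric mean inequality,
$$y_i\ge b-\frac{b^2}{4y_i}\ge b-\frac{\xi^2\tau}{v_i}.$$
Since $0\le\partial_iF\le m$ for $i\in O$, it follows that $\sum_{i\in O}y_i\,\partial_iF(y)\ge bW-\xi^2m\sigma^2\tau$. Adding $W$ gives
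$$x(O)^\top\nabla F(y)\ge(1+b)\big(\mathrm{OPT}-F(y)\big)-2\mathcal E\sigma/\sqrt\tau-\xi^2m\sigma^2\tau.\tag{8}$$

Next, apply Lemma 2 to $\tilde f-f$. We have $\frac1{y_i(1-y_i)}\le\frac1{\tau v_i}+\frac1{\delta-\tau}$ and $\sum_i(x(O)_i-v_i)^2/v_i\le\sigma^2+n$. Hence
$$\big|(x(O)-v)^\top\nabla(\tilde F-F)(y)\big|\le\eta\Big(\frac{\sigma+\sqrt n}{\sqrt\tau}+\frac{\sqrt n}{\sqrt{\delta-\tau}}\Big).\tag{9}$$

*Step 2: integration.* Observe that
$$\rho_a(\tau)\Big[(1+b)\big(\mathrm{OPT}-F(y)\big)-v^\top\nabla F(y)\Big]=\frac{d}{d\tau}\Big[\rho_a(\tau)\big(\mathrm{OPT}-F(y)\big)\Big].$$
Multiply the error terms in (8) and (9) by $\rho_a\le2$, and integrate over $0<\tau<\delta\le2\gamma$. The total is at most
$$12\varepsilon\sqrt\gamma\,(\sigma+\sqrt n)+4\gamma^2\xi^2m\sigma^2\ \le\ 12\mu\sqrt n\,\sigma+12\mu n+\tfrac12\mu\sigma^2\ \le\ \mu\sigma^2+84\mu n.$$
The first inequality uses (3) and $\gamma\le1/4$. The second uses $12\sqrt n\,\sigma\le\sigma^2/2+72n$.

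The barrier contributes at least $\mu(\sigma^2-n)$ to $(x(O)-v)^\top\nabla\Psi(v)$, so the terms in $\sigma^2$ cancel. By (7),
$$\int_I\rho_a(\delta(a))\big(\mathrm{OPT}-F(a\,x(A)+\delta(a)v)\big)\,d\nu_I\ \le\ \Phi_I(A)+(x(O)-v)^\top\nabla\Psi(v)+85\mu n.\tag{10}$$
By Lemma 4, the expectation of the right side is at most $\Phi_I(A)+86\,\theta\sqrt{\gamma n}$.

*Step 3: merging.* For all $a\in I$, we have $\rho_a((\lambda-1)a)=e^{\xi\gamma^2}e^{\lambda a-1}$. We replace the weight $\rho_a(\delta(a))$ in (10) by this value. The weight changes only on $[\alpha,\alpha/q)$, where it increases by at most $8\gamma$ because $0\le\rho_a'\le4$.

This interval has length $\alpha(\lambda^{1/\ell}-1)\le\gamma/\ell$, and the density of $\nu_I$ is at most $8/\gamma$. Since $F\ge0$, the replacement adds at most $64\gamma\,\mathrm{OPT}/\ell$ to the left side of (10).

Now apply Proposition 2, using $e^{\xi\gamma^2}\le2$:
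$$e^{\xi\gamma^2}\,\mathbb E\,\Phi_{\lambda I}(A')\le\Phi_I(A)+86\,\theta\sqrt{\gamma n}+\frac{64\gamma\,\mathrm{OPT}}\ell+2\Big(3\ell+\frac{\gamma n}\ell\Big)\mathcal E.$$
Because $\gamma n\ge1/(6K)$, we have $K\sqrt{\gamma n}\le\ell\le4K\sqrt{\gamma n}$. The last two terms therefore sum to at most
$$\sqrt{\gamma n}\,\Big(\frac{64\,\mathrm{OPT}}{Kn}+26K\mathcal E\Big)\le64\,\theta\sqrt{\gamma n}.\qquad∎$$

### Proof of Proposition 4

The windows in step 1 of the algorithm have length $2^{-j-1}$. Those in step 2 have length $(\lambda_j-1)/\lambda_j^2\in[2^{-j}/3,\,2^{-j}]$. Thus all lengths are at least $1/(6Kn)$, and their square roots sum to less than $4.2$.

On the first window, $a\le1/(Kn)$ and $e^{a-1}\le1/e+a$. The initial potential is therefore at most $\mathrm{OPT}/e+\theta$. In step 1, Proposition 3 carries the potential from each window to the next, ending on $[1/2,1]$.

For step 2, let $W_j=[\lambda_j^{-1},1]$ and $I_j=[\lambda_j^{-2},\lambda_j^{-1}]$, where $\lambda_0=2$. Then $W_{j-1}=I_j\cup W_j$ and $\lambda_jI_j=W_j$. The measure $\nu_{W_{j-1}}$ gives $I_j$ the mass $\pi_j=\lambda_j^2/(\lambda_j^2+1)$, so
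$$\Phi_{W_{j-1}}=\pi_j\Phi_{I_j}+(1-\pi_j)\Phi_{W_j}.$$
The phase is run with probability exactly $\pi_j$. By Proposition 3, the expected value of $\Phi_{W_j}$ after iteration $j$ exceeds that of $\Phi_{W_{j-1}}$ before it by at most the error of that phase.

Combine all phases, including the factor $e^{-\xi/16}$ from the window $[1/4,1/2]$. The output $A$ satisfies
$$\mathbb E\,\Phi_{W_J}(A)\le e^{-1-\xi/16}\,\mathrm{OPT}+\theta+630\,\theta\sqrt n.$$
On $W_J$, we have $e^{a-1}\ge a\ge1-1/(Kn)$ and $F(a\,x(A))\le f(A)\le\mathrm{OPT}$. Hence $\mathrm{OPT}-f(A)\le\Phi_{W_J}(A)+\theta$, which completes the proof. ∎

### Proof of Theorem 2

Set $K=2^{38}$, $c=1/(250\sqrt K)$ and $C=2562K$. Delete all loops from $\Omega$, and keep $n$ as an upper bound on its size. On an empty ground set, Algorithm 1 is understood to return the empty set.

Let $T=\tilde f(\Omega)$. If $T\le0$, return any base. Otherwise, for each $\theta=2^jT/(2Kn^2)$ with $j=0,1,\dots$ and $\theta\le4T$, compute the following candidates.

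- **(a)** Run Algorithm 1 with $\xi=(2Kn)^{-1/2}$.
- **(b)** For each $o\in\Omega$, run Algorithm 1 with $\xi=0$ on the contraction $\mathcal M/o$ with its loops deleted. Use the oracle $S\mapsto\tilde f(S\cup\{o\})-\tilde f(\{o\})$, and add $o$ to the output.

Return the candidate with the largest value of $\tilde f$. Its value under $f$ is at least that of any other candidate minus $2\eta$. The running time is polynomial.

If $\mathrm{OPT}=0$ or $\varepsilon>\mathrm{OPT}/(4K\sqrt n)$, the claimed lower bound is nonpositive. Assume that neither holds.

All singletons are independent, so (1) gives $f(\Omega)\le n\,\mathrm{OPT}+(n-1)\mathcal E$. Hence $\|\tilde f\|_\infty\le2n\,\mathrm{OPT}$. Also, $T\ge\mathrm{OPT}/2$. It follows that
$$\theta^*=2K\varepsilon+\frac{\mathrm{OPT}}{Kn}$$
lies in $[T/(2Kn^2),2T]$. Thus one of the values tried lies in $[\theta^*,2\theta^*]$. For this $\theta$,
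$$640\,\theta\sqrt n\le2560K\sqrt n\,\varepsilon+\frac{1280\,\mathrm{OPT}}{K\sqrt n}\le2560K\sqrt n\,\varepsilon+\frac{c\,\mathrm{OPT}}{\sqrt n}.\tag{11}$$

*Case 1: $f(\{i\})\le\mathrm{OPT}/\sqrt n$ for all $i\in O$.* Then $\max_{i\in O}f(\{i\})+\mathcal E\le2\,\mathrm{OPT}/\sqrt n$, so (3) holds in run (a). Moreover,
$$1-e^{-1-\xi/16}\ge1-\frac1e+\frac\xi{32e}\ge1-\frac1e+\frac{2c}{\sqrt n}.$$
By Proposition 4, this candidate has expected value at least $(1-1/e+2c/\sqrt n)\mathrm{OPT}-640\,\theta\sqrt n$.

*Case 2: $f(\{o\})>\mathrm{OPT}/\sqrt n$ for some $o\in O$.* The function $S\mapsto f(S\cup\{o\})-f(\{o\})$ is nonnegative and increasing, and its global distance is at most $\mathcal E$. Its optimum over $\mathcal M/o$ is $\mathrm{OPT}-f(\{o\})$. Its oracle has error $2\eta$ and is bounded by $4n\,\mathrm{OPT}$. Thus (3) holds in run (b). By Proposition 4, this candidate has expected value at least
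$$f(\{o\})+\Big(1-\frac1e\Big)\big(\mathrm{OPT}-f(\{o\})\big)-640\,\theta\sqrt n\ \ge\ \Big(1-\frac1e+\frac{2c}{\sqrt n}\Big)\mathrm{OPT}-640\,\theta\sqrt n.$$

In either case, (11) and the selection loss $2\eta$ give the theorem. ∎

### Proof of Corollary 1

We may assume that $\epsilon\le1/2$, that $\mathrm{OPT}>0$ and that there are no loops. Then $\mathrm{OPT}/2\le\tilde f(\Omega)\le2n\,\mathrm{OPT}$. We can therefore list $O(1+\log n)$ positive numbers $M$, one of which lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$.

For each $M$, run the algorithm of Theorem 2 with the oracle $\min\{\tilde f,M\}$. For the correct $M$, the function $\min\{f,M\}$ is increasing and submodular, and its optimum is $\mathrm{OPT}$. The oracle has error at most $\epsilon M\le2\epsilon\,\mathrm{OPT}$ for it. Selecting the best output according to $\tilde f$ loses at most a further $2\epsilon\,\mathrm{OPT}$. ∎

### Proof of Proposition 5

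We first record the argument used in both lower bounds. Let $O$ be a uniformly random $k$-subset of $\Omega$, and let $h$ be a set function that does not depend on $O$. Suppose that $\Pr[f_O(S)\ne h(S)]\le p$ for every fixed $S$.

Fix the random choices of the algorithm and run it on $h$. With probability at least $1-(n^d+1)p$, the function $f_O$ agrees with $h$ on all queries and on the output. In that event, the run on $f_O$ is identical. By averaging, some fixed $O$ satisfies
$$\mathbb Ef_O(\text{output})\le\max_{|S|\le k}h(S)+(n^d+1)\,p\max_{O',\,|S|\le k}f_{O'}(S).\tag{12}$$

Now let $k=\lfloor n/4\rfloor$, $\Delta=\sqrt{(d+2)k\ln n}$ and $h(S)=k|S|/n$. For the two classes, use respectively
$$f_O(S)=\operatorname{median}\{|S\cap O|-\Delta,\ h(S),\ |S\cap O|+\Delta\},\qquad f_O(S)=\max\{h(S),\ |S\cap O|-\Delta\}.$$
Both functions are nonnegative and increasing. The first is within $\Delta$ of a modular function, so its global distance is at most $4\Delta\le2\sqrt{(d+2)n\ln n}$. The second has all marginal values in $[0,1]$, so its marginal violation is at most $1$.

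Both equal $h(S)$ when $\big||S\cap O|-h(S)\big|\le\Delta$. By Hoeffding's inequality for sampling without replacement [13], this fails with probability at most $2e^{-2\Delta^2/k}=2n^{-2d-4}$. Both functions are at most $k$ on feasible sets, so (12) is at most $k/4+1$.

On the other hand, $\mathrm{OPT}\ge k-\Delta$. The claim follows for large $n$, since $(1-1/e-1/4)/4>1/12$. ∎

### Proof of Theorem 3

Let $k=\lfloor\sqrt n\rfloor$ and $m=\lceil C_0\ln n\rceil$, where $C_0=\max\{2e^2/\kappa,\ d+2\}$. For large $n$, we have $m\le k/2$. Put $\beta=(1-t)/(k-m)$ and
$$\phi(s)=\begin{cases}e^{-\beta s},&0\le s\le m,\\ e^{-\beta m}\,\dfrac{k-s}{k-m},&m\le s\le k.\end{cases}$$
For a $k$-set $O$, define
$$f_O(S)=\min\Big\{1-\phi(|S\cap O|)\,e^{-\beta|S\setminus O|},\ 1-\frac1n\Big\}.$$
This function is nonnegative and increasing, and $\mathrm{OPT}=1-1/n$.

*The global distance.* At $s=m$, the slope of $\phi$ drops by $e^{-\beta m}t/(k-m)\le2t/k$. Hence
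$$\phi_0(s)=\phi(s)+\frac{2t}k\max\{m-s,0\}$$
is convex, nonincreasing and nonnegative. The marginal values of $1-\phi_0(|S\cap O|)e^{-\beta|S\setminus O|}$ are then nonnegative and nonincreasing in $S$. This function is therefore increasing and submodular, and so is its truncation at $1-1/n$.

The function $f_O$ exceeds that truncation by an amount in $[0,2tm/k]$. Thus $\mathcal E[f_O]\le4tm/k$.

*Hiding the optimum.* Let $h(S)=\min\{1-e^{-\beta|S|},\,1-1/n\}$ and $s_0=\lceil(\ln n)/\beta\rceil\le2k(\ln n)/\kappa$. Given $S$, fix a subset $S'\subseteq S$ of size $\min\{|S|,s_0\}$.

Suppose that $|S'\cap O|\le m$. Then $f_O(S')=h(S')$. If $S'\ne S$, this common value is $1-1/n$, so monotonicity gives $f_O(S)=h(S)$ as well. For uniformly random $O$,
$$\Pr[\,|S'\cap O|>m\,]\le\binom{s_0}m\Big(\frac kn\Big)^m\le\Big(\frac{2e\ln n}{\kappa m}\Big)^m\le e^{-m}\le n^{-d-2}.$$

By (12) and $\beta k\le1-t+2m/k$, some $O$ satisfies
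$$\mathbb Ef_O(\text{output})\le1-e^{-\beta k}+\frac1n\le1-e^{-(1-t)}+\frac{2m}k+\frac1n.$$
Since $m/k=O((\ln n)/\sqrt n)$ and $\mathrm{OPT}=1-1/n$, both claims hold for a suitable $C_1$. ∎
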